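\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[title]{appendix}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem*{theorem*}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\cx}{\le_{\mathrm{cx}}}
\newcommand{\MI}{\mathcal{I}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\hG}{\widehat G_n}

\begin{document}

\title{\textbf{Estimating Fisher Width: A Square-Root Law\\ for the Number of Score Samples}}
\author{Claude}
\date{Autonomous unpublished manuscript}
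\maketitle

\begin{abstract}
The Fisher width of a set is its Gaussian width in the Fisher information metric. In a model with $d$ parameters it is estimated by substituting the empirical Fisher matrix of $n$ scores. The existing guarantee passes through the operator norm and needs at least of the order of $d\log d$ scores.

We show that, for scores with subexponential marginals, the number needed is $\sqrt d$ up to logarithmic factors. With that many scores the empirical Fisher matrix gives the width of any fixed set to small relative error, although it vanishes on all but a tiny fraction of the dimensions. With fewer than $\sqrt d/40$ scores no estimator does so, even in linear regression. If the scores are only assumed to be bounded in norm, then $d\log d$ is optimal for all estimators.

The main tool is a Rosenthal-type inequality that holds for every norm. A Gaussian combination of $m$ independent copies of an isotropic $K$-subgaussian vector is dominated by $\sqrt m+K$ times a standard Gaussian vector, up to logarithms. Talagrand's comparison theorem gives the product $K\sqrt m$ in place of this sum.
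\end{abstract}

\section{Introduction}

\subsection{Measuring Width from Few Scores}

Let $s\in\R^d$ be the score of a statistical model at a base point, and let $G=\E ss^\top\succ0$ be the Fisher matrix. For a compact set $T$ and a matrix $A\succeq0$, put
\[
w_A(T)=\E\sup_{t\in T}\langle A^{1/2}Z,t\rangle,\qquad Z\sim\mathcal N(0,I_d).
\]
Thus $w(T)=w_I(T)$ is the Gaussian width. Ky \cite{Ky} introduced $w_G(T)$ under the name \emph{Fisher width}, used it to bound generalization error, and proposed to estimate it by
\[
w_{\hG}(T),\qquad \hG=\frac1n\sum_{i=1}^n s_is_i^\top,
\]
where $s_1,\dots,s_n$ are independent scores. If $|s|\le B$ and $G\succeq\mu I$, then \cite[Corollary~3.4]{Ky} bounds the error by a quantity of order
\begin{equation}\label{eq:old}
B\sqrt{\frac{\|G\|\log d}{\mu n}}\;w(T).
\end{equation}
Since $B^2\ge\Tr G\ge\mu d$, this is informative only when $n\gtrsim d\log d$.

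Any argument that makes $\hG$ comparable to $G$ as a matrix needs $n\ge d$. The width of a given set is a single number, however, and may be cheaper to learn. We determine how much cheaper it is for the hardest set.

\begin{theorem*}[Square-root law]
If the marginals of $G^{-1/2}s$ are subexponential with constant $K$, then for every compact $T$ and every $n$,
\[
\E\bigl|w_{\hG}(T)-w_G(T)\bigr|\le CK\log^{12}(3nd)\Bigl(\frac{\sqrt d}{n}\Bigr)^{1/2}w_G(T).
\]
Conversely, if $2\le n\le\sqrt d/40$, there is a set $T$ for which no estimator has relative error at most $1/80$ with probability $2/3$ over all such score laws, even when $K$ is a universal constant.
\end{theorem*}

\subsection{Main Contributions}

\begin{itemize}
\item[(C1)] We prove a Rosenthal-type inequality for widths (Theorem~\ref{thm:rosenthal}). For independent copies $X_i$ of an isotropic $K$-subgaussian vector and independent standard Gaussians $g_i$,
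\[
\E\sup_{t\in T}\sum_{i=1}^m g_i\langle X_i,t\rangle\le C\log^{11/2}(3md)\,(\sqrt m+K)\,w(T).
\]
The domination holds in convex order, up to a negligible remainder.

\item[(C2)] We deduce that the relative error of $w_{\hG}(T)$ is at most $K/\sqrt n$ for $K$-subgaussian scores and $d^{1/4}/\sqrt n$ for subexponential scores, up to logarithms (Theorem~\ref{thm:main}). The second bound depends on the first being linear in $K$. A factor $K^2$ would only give $\sqrt{d/n}$, the rate of matrix estimation.

\item[(C3)] We show that no estimator improves on the rate $K/\sqrt n$ or on the threshold $\sqrt d$ (Theorem~\ref{thm:lower}). The example is linear regression with several outputs.

\item[(C4)] We show that under the hypotheses of \cite{Ky} alone, every estimator needs of the order of $d\log d$ scores (Theorem~\ref{thm:bounded}). So the sample size in \eqref{eq:old} cannot be reduced without a further assumption.
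\end{itemize}

\subsection{Related Work}

\paragraph{Fisher width and covariance estimation.}
The closest result is \eqref{eq:old}. Two sequels treat local learning bounds and recovery \cite{Ky2} and training trajectories \cite{Ky3}. For bounded isotropic vectors, the sample size $d\log d$ goes back to Rudelson \cite{Rudelson}. With subexponential marginals it improves to $d$ \cite{ALPT}, which is the limit of the operator-norm approach. Some special functionals, such as the explained variance of a linear model with isotropic design, can be estimated from $\sqrt d$ samples \cite{KV}. We know of no earlier guarantee for the width of an arbitrary set from $o(d)$ samples under a subexponential tail condition alone.

\paragraph{Comparison with Gaussian vectors.}
Talagrand's comparison theorem bounds the left side of (C1) by $CK\sqrt m\,w(T)$. Chaining with Bernstein's inequality instead introduces the functional $\gamma_1(T)$, which can be of order $\sqrt d\,w(T)$; see \cite{Talagrand} for both. Van Handel \cite{vH} strengthened the comparison to convex order. Hua, Song and Tudose \cite{HST} realized it by a coupling with strongly log-concave conditional laws. We use both results.

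\paragraph{Gaussian approximation.}
Limit theorems for maxima \cite{CCK,CCKK} require $n$ to exceed a power of $\log|T|$, and a net of a general set has $\log|T|\asymp d$. Two-sided Gaussian comparisons for sums of conditionally log-concave vectors appear in \cite{Harge}. We assume no log-concavity. Our Lemma~\ref{lem:replace} combines the coupling of \cite{HST} with three known devices: interpolation with Stein kernels \cite{NPV}, averaging of random covariances \cite{EMZ}, and smoothing by the summands already replaced \cite{Zhai}.

\paragraph{Information and conditioning.}
Our main new step is Lemma~\ref{lem:decode}. It conditions on repeated noisy observations until a potential stabilizes, as in the pinning lemmas of \cite{Montanari,RT,Eldan}. The potential is a von Neumann entropy, as in the de Finetti theorems of \cite{BH}. Bounding a correlation through increments of posterior means is the method by which Khribch and Ch\'erief-Abdellatif \cite{KC} prove the comparison for one subgaussian vector. Lemma~\ref{lem:project} adapts Pisier's bound on the $K$-convexity constant \cite{Pisier}. The lower bounds use the second-moment method, and the first rests on the undetectability of a weak covariance spike, studied for Gaussian data in \cite{OMH}.

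\section{Scores and Widths}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\|\cdot\|_p$ for the $L_p$ norm, and $\|u\|_G=(u^\top Gu)^{1/2}$. Sets $T$ are nonempty and compact, with support function $h_T(x)=\sup_{t\in T}\langle x,t\rangle$. The letters $Z,Z'$ denote standard Gaussian vectors and $g,g_i$ standard Gaussian scalars. They are independent of everything else unless a coupling is specified. The letter $C$ denotes universal constants. Subscripts, as in $X_1,X_2,\dots$, indicate independent copies unless defined otherwise.

\subsection{Tail Conditions}

\begin{definition}[Tails in the Fisher metric]
Let $p\in\{1,2\}$. A random vector $s$ with $G=\E ss^\top\succ0$ satisfies $(\psi_p)$ with constant $K$ if
\[
\E\exp\bigl(|\langle s,u\rangle|^p/K^p\bigr)\le2\qquad\text{whenever }\|u\|_G=1.
\]
\end{definition}

Both conditions are invariant under reparameterization and force $K\ge1$. We call $X$ \emph{isotropic} if $\E XX^\top=I$, and \emph{$K$-subgaussian} if $\E e^{\langle u,X\rangle}\le e^{K^2|u|^2/2}$ for all $u$. A subgaussian vector is centered. If $s$ satisfies $(\psi_2)$, then $G^{-1/2}s$ times an independent random sign is isotropic and $CK$-subgaussian.

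\subsection{Examples}

\begin{example}[Exponential families]
Suppose that $G(\theta_0+u)\preceq2G$ for $\|u\|_G\le1$, where $G=G(\theta_0)$. Taylor's formula for the log-partition function gives $\E e^{\langle u,s\rangle}\le e$ for these $u$. By Jensen's inequality, $(\psi_1)$ holds with $K=3$.
\end{example}

\begin{example}[Regression with several outputs]\label{ex:reg}
Let $y=\Theta x+\zeta$ with standard Gaussian noise $\zeta$. The score in $\Theta$ is $s=\zeta x^\top$, and $\langle s,A\rangle$ has the law of $g|Ax|$. If $x$ satisfies $(\psi_2)$ with constant $K$, Minkowski's inequality gives $\||Ax|\|_p\le CK\sqrt p\,\|A\|_G$. Hence $s$ satisfies $(\psi_1)$ with constant $CK$.
\end{example}

\subsection{Basic Properties}

For a square-integrable random vector $Y$, \emph{Fernique's functional} (see \cite{vH}) is
\[
W(Y)=\sup\E\langle Y,Z\rangle,
\]
where the supremum runs over all couplings of $Y$ with $Z$. It depends only on the law of $Y$.

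\begin{lemma}[Fernique's functional]\label{lem:W}
The functional $W$ is a seminorm on $L_2(\Omega;\R^d)$, and $W(Y)\le\sqrt d\,\|Y\|_2$. It does not increase under conditional expectations, or under multiplication by a fixed matrix $A$ with $\|A\|\le1$.
\end{lemma}

\begin{proof}
A coupling of $Z$ with a vector on $\Omega$ can be realized by drawing $Z$ from its conditional law given that vector. This gives subadditivity. If the vector is $\bar Y=\E[Y\mid\mathcal F]$, it also gives $\E\langle\bar Y,Z\rangle=\E\langle Y,Z\rangle$. Next, $\E\langle AY,Z\rangle=\E\langle Y,A^\top Z+(I-A^\top A)^{1/2}Z'\rangle$, and the last vector is standard Gaussian. Homogeneity follows from the symmetry of $Z$, and the norm bound from Cauchy--Schwarz.
\end{proof}

We write $X\cx Y$ if $\E f(X)\le\E f(Y)$ for all convex $f:\R^d\to\R$, and $\MI$ for mutual information. We use the following known facts.

\begin{itemize}
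\item[(F1)] \emph{Kantorovich duality} \cite[Theorems~1.3 and~2.9]{Villani}. For $Y\in L_2$ and $r>0$ there is a convex $f:\R^d\to\R$, with conjugate $f^*$, such that $\E f(rZ)+\E f^*(Y)=rW(Y)$.

\item[(F2)] \emph{Correlation and information} \cite{XR}, \cite[Lemma~1]{KC}. If $X$ is $K$-subgaussian and the vector $\xi\in L_2$ is a function of $V$, then $\E\langle X,\xi\rangle\le K\sqrt{2\MI(X;V)}\,\|\xi\|_2$.

\item[(F3)] \emph{Gaussian channels.} For constants $b$ and $r>0$, $\MI(Y;bY+rZ)\le b^2\E|Y|^2/(2r^2)$. Information is subadditive over observations that are independent given $Y$.

\item[(F4)] \emph{Subgaussian comparison} \cite[Theorem~1.1]{vH}. If $X$ is $K$-subgaussian, then $X\cx CKZ$.

\item[(F5)] \emph{Log-concave coupling} \cite[Proposition~3.3]{HST}. If $\xi$ takes finitely many values and $\xi\cx\sigma Z/2$, there is a coupling with $\E[\sigma Z\mid\xi]=\xi$ in which each conditional law of $Z$ has a smooth log-concave density with respect to $\mathcal N(0,I)$. By Caffarelli's theorem \cite{Caffarelli}, such a law is a $1$-Lipschitz image of $\mathcal N(0,I)$.
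\end{itemize}

\section{A Rosenthal Inequality in Convex Order}\label{sec:rosenthal}

\begin{theorem}[Rosenthal inequality]\label{thm:rosenthal}
Let $X$ be isotropic and $K$-subgaussian, let $S=\sum_{i=1}^mg_iX_i$, and let $0<\delta\le1$. There is a function $S'$ of $S$, taking finitely many values, such that
\[
S'\cx C\log^{11/2}(3md/\delta)\,(\sqrt m+K)\,Z,\qquad \E|S-S'|\le(\sqrt m+K)\,\delta.
\]
In particular, $\E h_T(S)\le C\log^{11/2}(3md)(\sqrt m+K)\,w(T)$ for every $T$.
\end{theorem}

By duality, we must bound $\E\langle S,t\rangle$ in terms of $W(t)$ for a test vector $t=t(S)$. We first replace $t$ by a sum $\sum_ig_iY_i$ of independent terms. We then show that if $W$ is small on this sum, a single term $Y$ splits into pieces of two kinds. Pieces of the first kind lie in fixed subspaces of low dimension, and isotropy bounds their correlation with $X$. Pieces of the second kind carry little information, and (F2) applies to them. The two kinds produce the terms $\sqrt m$ and $K$.

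Throughout this section $L\ge1$ is an integer and
\[
\eta=2\sqrt{md}\;e^{-L/2}.
\]

\subsection{Projection onto Sums}

\begin{lemma}[Projection]\label{lem:project}
Let $t$ be a function of $(g_i,X_i)_{i\le m}$ with $|t|\le1$, and put $Y_i=\E[g_it\mid X_i]$. Then
\[
W\Bigl(\sum_{i=1}^mg_iY_i\Bigr)\le42L^4\bigl(W(t)+\eta\bigr).
\]
\end{lemma}

\begin{proof}
Consider an orthogonal expansion $\xi=\sum_{k\ge0}\xi^{[k]}$ in $L_2$ with $\|\xi\|_2\le1$. Suppose that $\xi^\rho=\sum_k\rho^k\xi^{[k]}$ satisfies $W(\xi^\rho)\le W(\xi)$ for $0\le\rho\le1$. On $[0,1/e]$ the polynomial $p(\rho)=\sum_{k\le L}\rho^k\xi^{[k]}$ is within $e^{-L}$ of $\xi^\rho$ in $L_2$, so $W(p(\rho))\le W(\xi)+\eta$. Markov's inequality states that $|q'(0)|\le2eL^2\max_{[0,1/e]}|q|$ for real polynomials of degree at most $L$. It extends to seminorms by the Hahn--Banach theorem. Hence
\begin{equation}\label{eq:markov}
W(\xi^{[1]})\le6L^2\bigl(W(\xi)+\eta\bigr).
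\end{equation}

Apply \eqref{eq:markov} to the Hoeffding expansion of $t$ in the independent pairs $(g_i,X_i)$. Its first-order term is $t'=\sum_i(\E[t\mid g_i,X_i]-\E t)$. Apply \eqref{eq:markov} again to the Hermite expansion of $t'$ in $(g_1,\dots,g_m)$, whose first-order term is $\sum_ig_iY_i$. In both cases $\xi^\rho$ is a conditional expectation of a vector with the law of $\xi$. In the first, one resamples each pair with probability $1-\rho$. In the second, one replaces $g_i$ by $\rho g_i+\sqrt{1-\rho^2}g_i'$. So Lemma~\ref{lem:W} supplies the hypothesis.
\end{proof}

\subsection{Decoding One Summand}

The next lemma shows that if $W$ is small on a sum, and this is not explained by large eigenvalues of the covariance, then a fixed fraction of each summand can be recovered from little information.

\begin{lemma}[Decoding]\label{lem:decode}
Let $\Lambda\ge\eta$ and $\eta^2\le\En\le1$, and put
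\[
\alpha=\frac{m\En}{48\sqrt L\,\Lambda}.
\]
Let $Y$ be a random vector such that
\[
|Y|\le2,\qquad\E|Y|^2\le\En,\qquad\E YY^\top\preceq\frac{\alpha^2}{m}I,\qquad W\Bigl(\sum_{i=1}^mg_iY_i\Bigr)\le\Lambda.
\]
Then there is an observation $V$, generated from $Y$ and independent randomness, with
\[
\MI(Y;V)\le\frac{9\En}{\alpha^2},\qquad\E\bigl|Y-\E[Y\mid V]\bigr|^2\le\frac78\En.
\]
\end{lemma}

\begin{proof}
Put $a=\E|Y|^2$, which we may assume positive, $J=\sum_ig_iY_i$, and $\sigma=\alpha\sqrt L$. Then $\E J=0$, $\E|J|^2=ma$ and $\sigma\Lambda=m\En/48$.

\medskip\noindent\textbf{Step 1: A matrix of small trace that captures the summands.}
Take $f$ from (F1) with $\E f(2\sigma Z)+\E f^*(J)\le2\sigma\Lambda$. Its Moreau envelope
\[
F(x)=\inf_y\bigl\{f(y)+\tfrac12|x-y|^2\bigr\}=\sup_p\bigl\{\langle x,p\rangle-f^*(p)-\tfrac12|p|^2\bigr\}
\]
is convex with $1$-Lipschitz gradient, and $\frac12|x|^2-f^*(x)\le F(x)\le f(x)$. Therefore
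\begin{equation}\label{eq:gap}
\E F(J)-\E F(2\sigma Z)\ge\tfrac12ma-2\sigma\Lambda.
\end{equation}
The Hessian $H=\nabla^2F(J+\sigma Z)$ exists almost surely and satisfies $0\preceq H\preceq I$.

The function $\chi(r)=\E F(J+rZ)$ is convex and even, and $\chi'(\sigma)=\sigma\E\Tr H$. The Lipschitz bound on $\nabla F$ gives $\chi(2\sigma)\le\E F(2\sigma Z)+\frac12ma$. With \eqref{eq:gap} this yields
\begin{equation}\label{eq:trace}
\sigma^2\,\E\Tr H\le\chi(2\sigma)-\chi(\sigma)\le\chi(2\sigma)-\chi(0)\le2\sigma\Lambda.
\end{equation}
On the other hand, integration by parts in the $g_i$ and convexity give
\[
\sum_i\E\,Y_i^\top HY_i=\E\langle J,\nabla F(J+\sigma Z)\rangle\ge\E F(J+\sigma Z)-\E F(\sigma Z).
\]
By Jensen's inequality the right side is at least $\E F(J)-\E F(2\sigma Z)$. Thus
\begin{equation}\label{eq:capture}
\sum_i\E\,Y_i^\top HY_i\ge\tfrac12ma-2\sigma\Lambda.
\end{equation}

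\medskip\noindent\textbf{Step 2: Conditioning until the second moment is stable.}
The matrix $H$ depends on $Y_i$ only through $(g_i,g_iY_i+\sigma Z)$. This is one output of the channel $Y\mapsto(g,gY+\sigma Z)$. Let $U^j$ consist of $j$ outputs of this channel, independent given $Y$, and set
\[
\Sigma^j=\E[YY^\top\mid U^j],\qquad\phi_j=\E\Tr(\Sigma^j\log\Sigma^j),
\]
where $j$ is an index and not a power. The map $A\mapsto\Tr A\log A$ is convex. Hence $\phi_j\le\E|Y|^2\log|Y|^2\le a\log4$ and $\phi_0\ge a\log(a/d)$. Since $x\log(4d/x)$ increases on $(0,1]$,
\[
\phi_{16L}-\phi_0\le\En\log(4d/\En)\le L\En.
\]
Fix $j<16L$ with $\phi_{j+1}-\phi_j\le\En/16$, and write $U=U^j$ and $\Sigma=\Sigma^j$. Attach to each $Y_i$ its own $U_i$ and $\Sigma_i$, using fresh randomness.

For $A\succ0$ and symmetric $M$ we have the Fenchel inequality $\Tr AM\le\Tr(A\log A-A)+\Tr e^M$. Take $M=H+\log B$ with $B\succ0$. The Golden--Thompson inequality and $e^H\preceq I+2H$ give
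\[
\Tr AH\le\Tr(A\log A-A\log B-A+B)+2\Tr BH.
\]
We apply this to
\[
A=\E[Y_iY_i^\top\mid U_i,\,g_i,\,g_iY_i+\sigma Z]+\epsilon I,\qquad B=\Sigma_i+\epsilon I=\E[A\mid U_i].
\]
The pairs $(g_k,Y_k)_{k\ne i}$ are independent of $(Y_i,U_i,g_i,Z)$. Adding them to the conditioning leaves $A$ unchanged and determines $H$, so $\E\,Y_i^\top HY_i\le\E\Tr AH$. Also $\E\Tr A\log B=\E\Tr B\log B$ and $\E A=\E B$, and $A-\epsilon I$ has the law of $\Sigma^{j+1}$. Taking expectations and letting $\epsilon\to0$, we obtain
\begin{equation}\label{eq:pin}
\E\,Y_i^\top HY_i\le\En/16+2\,\E\Tr(\Sigma_iH).
\end{equation}

\medskip\noindent\textbf{Step 3: Small eigenvalues contribute little.}
Write $\Sigma=\Sigma^\flat+\Sigma^\sharp$, where $\Sigma^\flat=\alpha^2\Sigma(\Sigma+\alpha^2I)^{-1}$. Both parts are positive semidefinite, and $\Sigma^\flat\preceq\alpha^2I$. The matrix $M=\alpha^{-2}\sum_i\Sigma_i^\flat$ is a sum of independent matrices between $0$ and $I$. The covariance hypothesis gives $\E M\preceq I$. The matrix Chernoff bound \cite[Lemmas~3.5.1 and~5.4.1]{Tropp} yields
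\[
\E\Tr e^M\le\Tr e^{(e-1)\E M}\le6d.
\]
Since $M\preceq LI+e^{-L}e^M$ and $0\preceq H\preceq I$, inequality \eqref{eq:trace} implies
\[
\sum_i\E\Tr(\Sigma_i^\flat H)\le\alpha^2L\,\E\Tr H+6\alpha^2de^{-L}\le2\sigma\Lambda+6\alpha^2de^{-L}.
\]
Combine this with \eqref{eq:capture}, \eqref{eq:pin} and $\Tr(\Sigma_i^\sharp H)\le\Tr\Sigma_i^\sharp$:
\[
\tfrac12ma\le6\sigma\Lambda+\tfrac1{16}m\En+12\alpha^2de^{-L}+2m\,\E\Tr\Sigma^\sharp.
\]
The first term on the right equals $m\En/8$. The third is at most $m\En/16$, because $\Lambda^2\ge mde^{-L}$ and $\En\le1$. It follows that $\E\Tr\Sigma^\sharp\ge a/4-\En/8$.

\medskip\noindent\textbf{Step 4: Large eigenvalues can be decoded.}
Let $V=(U,Y+\alpha Z')$. Given $U$, the estimator $\Sigma(\Sigma+\alpha^2I)^{-1}(Y+\alpha Z')$ has mean squared error $\Tr\Sigma^\flat$. The conditional mean does at least as well, so
\[
\E\bigl|Y-\E[Y\mid V]\bigr|^2\le a-\E\Tr\Sigma^\sharp\le\tfrac34a+\tfrac18\En\le\tfrac78\En.
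\]
Finally, (F3) gives $\MI(Y;V)\le16L\En/(2\sigma^2)+\En/(2\alpha^2)\le9\En/\alpha^2$.
\end{proof}

\subsection{Iteration and Duality}

\begin{proposition}[Correlation with one summand]\label{prop:corr}
Let $X$ be isotropic and $K$-subgaussian, and let $Y$ be a function of $X$ with $|Y|\le1$. Then
\[
m\,\E\langle X,Y\rangle\le CL^{3/2}(\sqrt m+K)\Bigl[W\Bigl(\sum_{i=1}^mg_iY_i\Bigr)+\eta\Bigr]+m\sqrt d\,\eta.
\]
\end{proposition}

\begin{proof}
Put $J=\sum_ig_iY_i$ and
\[
\Lambda=2W(J)+\eta,\qquad b=48\sqrt L\,\Lambda/m,\qquad\En_j=(7/8)^j,\qquad\alpha_j=\En_j/b.
\]
We construct observations $V_1,V_2,\dots$ and fixed matrices $A_j$ of norm at most one such that, with $\mathcal F_j=\sigma(V_1,\dots,V_j)$, the residual
\[
R_j=A_j\bigl(Y-\E[Y\mid\mathcal F_j]\bigr)\quad\text{satisfies}\quad\E|R_j|^2\le\En_j.
\]
Start with $A_0=I$, and continue as long as $\En_j\ge\eta^2$.

Let $\Pi_j$ be the spectral projection of $\E R_jR_j^\top$ onto the eigenvalues above $\alpha_j^2/m$. Its rank is at most $m\En_j/\alpha_j^2=mb^2/\En_j$. Put $A_{j+1}=(I-\Pi_j)A_j$ and $R'=(I-\Pi_j)R_j$. The vector $R'$ satisfies the first three conditions of Lemma~\ref{lem:decode} with $\En=\En_j$ and $\alpha=\alpha_j$. For the fourth, take $m$ independent copies of $(Y,V_1,\dots,V_j)$. Then
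\[
\sum_ig_iR_i'=A_{j+1}\bigl(J-\E[J\mid\mathcal H]\bigr),
\]
where $\mathcal H$ is generated by the $g_i$ and all copies of the observations. By Lemma~\ref{lem:W}, the value of $W$ on this sum is at most $2W(J)\le\Lambda$. Let $V_{j+1}$ be the observation of $R'$ given by Lemma~\ref{lem:decode}, drawn with fresh randomness. Then $R_{j+1}=R'-\E[R'\mid\mathcal F_{j+1}]$, so $\E|R_{j+1}|^2\le\En_{j+1}$.

By data processing, $\MI(X;V_{j+1}\mid V_1,\dots,V_j)\le\MI(R';V_{j+1})\le9b^2/\En_j$. The chain rule and a geometric sum give $\MI(X;V_1,\dots,V_{j+1})\le72b^2/\En_j$. Isotropy and (F2) now yield
\begin{align*}
\E\langle X,R_j-R_{j+1}\rangle&=\E\langle\Pi_jX,R_j\rangle+\E\bigl\langle X,\E[R'\mid\mathcal F_{j+1}]\bigr\rangle\\
&\le\sqrt{\En_j\operatorname{rank}\Pi_j}+12Kb\le(\sqrt m+12K)\,b.
\end{align*}
The construction stops after at most $8L$ steps, because $(7/8)^{8L}\le e^{-L}<\eta^2$. The last residual has correlation at most $\sqrt d\,\eta$ with $X$. Since $X$ is centered, $\E\langle X,Y\rangle=\E\langle X,R_0\rangle$, and summing over $j$ proves the claim.
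\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rosenthal}]
Put $\kappa=\sqrt m+K$. Let $t$ be a function of $S$ with $|t|\le1$. By symmetry, the vectors $Y_i=\E[g_it\mid X_i]$ are the same function of the respective $X_i$. They satisfy $|Y_i|\le1$ and $\E\langle S,t\rangle=m\E\langle X_1,Y_1\rangle$. Proposition~\ref{prop:corr} and Lemma~\ref{lem:project} give
\[
\E\langle S,t\rangle\le\lambda\bigl(W(t)+\eta\bigr)+\kappa\sqrt{md}\,\eta,\qquad\lambda=CL^{11/2}\kappa.
\]
Take $L=\lceil C_0\log(3md/\delta)\rceil$ with a large universal $C_0$. Then
\begin{equation}\label{eq:dual}
\E\langle S,t\rangle\le\lambda W(t)+\kappa\delta/2.
\end{equation}

Choose a finite $\sigma$-field $\mathcal G\subset\sigma(S)$ such that $\bar S=\E[S\mid\mathcal G]$ satisfies $\E|S-\bar S|\le\kappa\delta/2$. In the finite-dimensional space $L_1(\mathcal G;\R^d)$, let $\mathcal C$ be the closure of the set of vectors $\E[Z\mid\mathcal G]$ arising from all couplings of $Z$ with the atoms of $\mathcal G$. This set is convex and compact, and its support function is $W$. By Jensen's inequality each of its elements is dominated by $Z$ in convex order. The Hahn--Banach theorem and \eqref{eq:dual} give
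\[
\min_{S'\in\lambda\mathcal C}\E|\bar S-S'|=\sup_{|t|\le1}\bigl\{\E\langle\bar S,t\rangle-\lambda W(t)\bigr\}\le\kappa\delta/2,
\]
where $t$ is $\mathcal G$-measurable. A minimizer $S'$ has the required properties.

For the last assertion, translate $T$ so that $0\in T$. Comparing $T$ with its two-point subsets shows that $h_T$ is $\sqrt{2\pi}\,w(T)$-Lipschitz. Now take $\delta=1$.
\end{proof}

\section{Estimation Bound}

\subsection{Main Theorem}

\begin{theorem}[Empirical Fisher width]\label{thm:main}
Let $s$ be a random vector in $\R^d$ with $G=\E ss^\top\succ0$, let $T$ be compact, and put $\ell=\log(3nd)$.
\begin{enumerate}
\item[(i)] If $s$ satisfies $(\psi_2)$ with constant $K$, then
\[
\E\bigl|w_{\hG}(T)-w_G(T)\bigr|\le\frac{CK\ell^{23/2}}{\sqrt n}\,w_G(T).
\]
\item[(ii)] If $s$ satisfies $(\psi_1)$ with constant $K$, then
\[
\E\bigl|w_{\hG}(T)-w_G(T)\bigr|\le\frac{CKd^{1/4}\ell^{12}}{\sqrt n}\,w_G(T).
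\]
\end{enumerate}
\end{theorem}

\begin{remark}[Bounded scores]
If $|s|\le B$ and $G\succeq\mu I$, then $(\psi_2)$ holds with $K=2B/\sqrt\mu$. Since $w_G(T)\le\|G\|^{1/2}w(T)$, part (i) recovers \eqref{eq:old} in expectation, up to logarithms. It replaces a bound on the length of the score by a bound on its marginals.
\end{remark}

We fix a normalization for the proof. Given the sample,
\[
w_{\hG}(T)=\E_g\,h_T\Bigl(n^{-1/2}\sum_ig_is_i\Bigr).
\]
Replacing $(s,T)$ by $(G^{-1/2}s,G^{1/2}T)$ and multiplying $s$ by a random sign, we may assume that $s=X$ is symmetric and isotropic. Widths are translation invariant and vanish on singletons. So we may also assume that
\[
0\in T,\qquad w(T)=1,\qquad\text{and hence that $h_T$ is $3$-Lipschitz.}
\]
The expected error is then at most $4\sqrt d$, which proves both parts if $K^2\ge nd$.

Call $F$ \emph{admissible} if it is convex and $F(x+y)\le F(x)+h_T(y)$ for all $x,y$. This class contains $h_T$ and is closed under averages of translates. Put $P_vF(x)=\E F(x+\sqrt vZ)$. For admissible $F$ and $v'\ge v\ge0$,
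\begin{equation}\label{eq:heat}
0\le P_{v'}F-P_vF\le\sqrt{v'}-\sqrt v,\qquad\Tr\nabla^2P_vF\le v^{-1/2}\quad(v>0).
\end{equation}
The first two inequalities follow from Jensen's inequality and $\E h_T(Z)=1$. The last follows from them by the heat equation.

\subsection{Gaussian Replacement}

The next lemma turns domination into approximation. Its error is quadratic in the domination constant $\sigma$. We will apply it to blocks of about $K^2$ scores, for which Theorem~\ref{thm:rosenthal} makes $\sigma$ polylogarithmic.

\begin{lemma}[Replacement]\label{lem:replace}
Let $\sigma\ge1$ and $N\ge1$. Let $\xi$ take finitely many values, with $\xi\cx\sigma Z/2$ and $\|\Cov\xi-I\|\le1/N$. For every admissible $F$,
\[
\Bigl|\E F\Bigl(\sum_{i=1}^N\xi_i\Bigr)-P_NF(0)\Bigr|\le C\sigma^2\sqrt{\log(3Nd)}.
\]
\end{lemma}

\begin{proof}
Put $\ell_0=\log(3Nd)$.

\medskip\noindent\textbf{Step 1: A bounded Stein kernel.}
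By (F5), there is a vector $R=\varphi_\xi(Z')$ such that $\xi+R\sim\mathcal N(0,\sigma^2I)$ and $\E[R\mid\xi]=0$, where each map $\varphi_\xi$ is $\sigma$-Lipschitz. Let $\rho$ be uniform on $[0,1]$ and let $Z''=\rho Z'+\sqrt{1-\rho^2}Z$, with $Z$ fresh. For Lipschitz functions $f_1,f_2$, the Gaussian covariance identity \cite{BGH} reads
\[
\Cov(f_1(Z'),f_2(Z'))=\E\langle\nabla f_1(Z''),\nabla f_2(Z')\rangle.
\]
Let $\tau$ be the symmetric part of the product of Jacobians $\nabla\varphi_\xi(Z'')\nabla\varphi_\xi(Z')^\top$. Then $\|\tau\|\le\sigma^2$. Applying the identity to each coordinate gives
\begin{equation}\label{eq:stein}
\E[\langle R,\nabla f(R)\rangle\mid\xi]=\E[\Tr(\tau\nabla^2f(R))\mid\xi]
\end{equation}
for smooth $f$ with bounded Hessian. Quadratic $f$ give $\E\tau=\sigma^2I-\Cov\xi$. So $Q=\sigma^2I-\tau$ satisfies
\[
0\preceq Q\preceq2\sigma^2I,\qquad\E Q=\Cov\xi,\qquad\E Q^2\preceq4\sigma^2I.
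\]

\medskip\noindent\textbf{Step 2: Replacing $k$ summands.}
Let $1\le k\le N$ and $u\ge\max\{\sigma^2k,\sigma^4\ell_0\}$. The matrix $D=\sum_{i\le k}(I-Q_i)$ satisfies $\|\E D\|\le1$ and $\|D\|\le2\sigma^2N$. By the matrix Bernstein inequality \cite[Theorem~6.1.1]{Tropp},
\[
\Prob\bigl(\|D-\E D\|>C(\sigma\sqrt{kx}+\sigma^2x)\bigr)\le2de^{-x}.
\]
Take $x=4\ell_0$. For $\beta=C_1\sqrt{u\ell_0}$ with a large universal $C_1$, we get $\E(\|D\|-\beta)_+\le\sigma^2/N$.

Suppose that $v\ge\sigma^2k+\beta$. For $\lambda\in[0,1]$ put
\[
r_\pm(\lambda)=v-\lambda(\sigma^2-1)k\pm\lambda\beta\ge1,\qquad
\Psi_\pm(\lambda)=\E P_{r_\pm(\lambda)}F\Bigl(\sum_{i\le k}(\xi_i+\sqrt\lambda R_i)\Bigr).
\]
Then $\Psi_\pm(1)=P_{v+k\pm\beta}F(0)$. By \eqref{eq:stein} and the heat equation,
\[
\Psi_\pm'(\lambda)=\tfrac12\,\E\Tr\bigl[(D\pm\beta I)\nabla^2P_{r_\pm(\lambda)}F\bigr],
\]
with the Hessian evaluated at the point in the definition of $\Psi_\pm$. It is positive semidefinite, and its trace is at most one by \eqref{eq:heat}. Hence $\Psi_+'\ge-\sigma^2/N$ and $\Psi_-'\le\sigma^2/N$, which gives
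\begin{equation}\label{eq:block}
P_{v+k-\beta}F(0)-\frac{\sigma^2}N\le\E P_vF\Bigl(\sum_{i\le k}\xi_i\Bigr)\le P_{v+k+\beta}F(0)+\frac{\sigma^2}N.
\end{equation}

\medskip\noindent\textbf{Step 3: Iteration.}
Set
\[
u_0=C_2\sigma^4\ell_0,\qquad k_j=\lfloor u_j/(4\sigma^2)\rfloor,\qquad u_{j+1}=u_j+k_j,\qquad\beta_j=C_1\sqrt{u_j\ell_0},
\]
and reduce the last $k_j$ so that $\sum_jk_j=N$. At every step but the last, $u_{j+1}\ge(1+1/(8\sigma^2))u_j$. For large $C_2$ it follows that
\[
\sum_{i\le j}\beta_i\le C\sigma^2\sqrt{u_j\ell_0}\le u_j/2.
\]
So both numbers $v_j^\pm=u_j\pm\sum_{i<j}\beta_i$ are at least $\sigma^2k_j+\beta_j$. At step $j$, apply \eqref{eq:block} to the average of $F$ over translation by the later summands. Use $v_j^+$ for the upper bound and $v_j^-$ for the lower bound. There are at most $N$ steps, so
\[
P_{N+u_0-b}F(0)-\sigma^2\le\E P_{u_0}F\Bigl(\sum_{i\le N}\xi_i\Bigr)\le P_{N+u_0+b}F(0)+\sigma^2,
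\]
where $b=\sum_j\beta_j\le C\sigma^2\sqrt{(N+u_0)\ell_0}$. By \eqref{eq:heat}, the error in the lemma is at most $\sigma^2+2\sqrt{u_0}+b/\sqrt{N+u_0}\le C\sigma^2\sqrt{\ell_0}$.
\end{proof}

\subsection{Proof of the Main Theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For (i), we enlarge $K$ by a universal factor so that $X$ is $K$-subgaussian. As noted, we may assume $1\le K^2\le nd$. Define
\[
\Gamma_v=\E_{g,Z}\,h_T\Bigl(\sum_{i=1}^ng_iX_i+\sqrt v\,Z\Bigr).
\]
This function of the sample is nondecreasing in $v$ and does not decrease when a sample is added. We must prove that $\E|\Gamma_0-\sqrt n|\le CK\ell^{23/2}$.

\medskip\noindent\textbf{Step 1: Bias.}
Let $m=\lceil K^2\rceil$ and $\zeta=m^{-1/2}\sum_{i\le m}g_iX_i$, which is isotropic. Apply Theorem~\ref{thm:rosenthal} with $\delta=(3nd)^{-C_3}$. It gives a finitely valued $\xi$ with $\E|\zeta-\xi|\le2\delta$ and $\xi\cx\sigma Z/2$, where $\sigma=C(C_3\ell)^{11/2}$. For a unit vector $u$, put $z=\langle\zeta,u\rangle$ and $z'=\langle\xi,u\rangle$. Then
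\[
|\E z^2-\E z'^2|\le(\E|z-z'|)^{1/2}\bigl(\E(|z|+|z'|)^3\bigr)^{1/2}\le C\sqrt\delta\,(K+\sigma)^{3/2}.
\]
For a large universal $C_3$ we thus have $\|\Cov\xi-I\|\le1/(2n)$ and $\delta\le1/n$.

Let $N\le2n$, and apply Lemma~\ref{lem:replace} to $F=P_{v/m}h_T$, for which $P_NF(0)=\sqrt{N+v/m}$. Replacing the $\xi_i$ by the $\zeta_i$ costs at most $6N\delta$. Multiplying by $\sqrt m$, we find
\[
\Bigl|\E h_T\Bigl(\sum_{i\le Nm}g_iX_i+\sqrt vZ\Bigr)-\sqrt{Nm+v}\Bigr|\le CK\ell^{23/2}.
\]
This is also true for $N=0$. Comparing with $N=\lfloor n/m\rfloor$ and $N=\lfloor n/m\rfloor+1$ costs a further $\sqrt m\le2K$, so
\begin{equation}\label{eq:bias}
\bigl|\E\Gamma_v-\sqrt{n+v}\bigr|\le M:=CK\ell^{23/2}\qquad\text{for all }v\ge0.
\end{equation}

Put $r=C_4K\sqrt\ell$, with $C_4$ chosen below, and enlarge $M$ so that $M\ge2r$. If $n\le M^2$, then $\E|\Gamma_0-\sqrt n|\le3M$ and we are done. Otherwise fix $v=M\sqrt n$, so that $M^2\le v\le n$. Put $\Xi=\Gamma_{4v}-\Gamma_v$. From \eqref{eq:heat} and \eqref{eq:bias},
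\begin{equation}\label{eq:xi}
0\le\Xi\le\sqrt v,\qquad\E\Xi\le4M,\qquad\E\Gamma_v\le3\sqrt n.
\end{equation}

\medskip\noindent\textbf{Step 2: The influence of one score.}
Let $\Gamma^{(i)}_v$ be computed without $X_i$, and put $c_i=\Gamma_v-\Gamma_v^{(i)}\in[0,3|X_i|]$. If $t$ is a maximizer in the definition of $\Gamma_v$, then $c_i\le\E_{g,Z}\,g_i\langle X_i,t\rangle$. Consequently
\begin{equation}\label{eq:self}
\sum_ic_i\le\Gamma_0\le\Gamma_v.
\end{equation}

Condition on the other samples. Then $c_i=\phi(X_i)$ for a nonnegative, even, convex function $\phi$ with $\phi(0)=0$, and
\[
\E\phi(rZ)=\E_g\Gamma^{(i)}_{v+r^2g^2}-\Gamma^{(i)}_v.
\]
The map $\rho\mapsto\Gamma^{(i)}_{\rho^2}$ is convex, nondecreasing and $1$-Lipschitz on $[0,\infty)$. Using convexity if $x\le3v$ and the Lipschitz bound otherwise, we get for all $x\ge0$
\[
\Gamma^{(i)}_{v+x}-\Gamma^{(i)}_v\le\frac x{2v}\bigl(\Gamma^{(i)}_{4v}-\Gamma^{(i)}_v\bigr)+\frac{x^2}{6v^{3/2}}.
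\]
Therefore
\[
2\,\E\phi(rZ)\le a_i:=\frac{r^2}v\bigl(\Gamma^{(i)}_{4v}-\Gamma^{(i)}_v\bigr)+\frac{r^4}{v^{3/2}}.
\]
The symmetric convex set $\{\phi\le a_i\}$ thus contains $rZ$ with probability at least $1/2$. Its gauge $q$ is a seminorm, so $\|q(Z)\|_p\le C\sqrt p/r$ for $p\ge1$ \cite[Section~3.1]{LT}. By (F4), $\|q(X)\|_p\le CK\sqrt p/r$. With $p=10\ell$ and $C_4$ large, this gives $\Prob(c_i>a_i)\le e^{-10\ell}$.

We have $\Gamma^{(i)}_{4v}-\Gamma^{(i)}_v\le\Xi+c_i$ and $r^2/v\le1/4$. Hence
\begin{equation}\label{eq:influence}
c_i\le\frac{2r^2}v\,\Xi+\frac{2r^4}{v^{3/2}}\qquad\text{on the event }\{c_i\le a_i\}.
\end{equation}

\medskip\noindent\textbf{Step 3: Variance.}
Let $\nu^2=\operatorname{Var}\Gamma_v$. The Efron--Stein inequality gives $\nu^2\le\sum_i\E c_i^2$. By Cauchy--Schwarz, the events $\{c_i>a_i\}$ contribute at most $CnK^2de^{-5\ell}\le C$ to this sum. By \eqref{eq:xi},
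\[
\E[\Gamma_v\Xi]\le\E\Gamma_v\,\E\Xi+\nu\sqrt v\le12v+\nu\sqrt v.
\]
Now \eqref{eq:self} and \eqref{eq:influence}, with $\sqrt v\ge M\ge2r$, yield
\[
\nu^2\le24r^2+\frac{2r^2\nu}{\sqrt v}+\frac{6r^4}{M\sqrt v}+C\le Cr^2+r\nu.
\]
Thus $\nu\le Cr\le CM$. Since $\sqrt{n+v}-\sqrt n\le M/2$, inequality \eqref{eq:bias} gives
\[
\E|\Gamma_0-\sqrt n|\le\E(\Gamma_v-\Gamma_0)+\nu+|\E\Gamma_v-\sqrt n|\le CM.
\]
This proves (i).

\medskip\noindent\textbf{Step 4: Subexponential scores.}
Assume $(\psi_1)$ and $K^2\le nd$. Let $b=20K\sqrt d\,\ell$ and $\widetilde X=X\mathbf 1\{|X|\le b\}$. A union bound over coordinates gives $\Prob(|X|>b)\le2de^{-20\ell}$. Also $\E|X|^4\le48K^4d^2$. By Cauchy--Schwarz, $\E|X-\widetilde X|^2\le1/(4n)$. Hence $\widetilde G=\E\widetilde X\widetilde X^\top$ lies between $(1-\frac1{4n})I$ and $I$. Truncation therefore changes the population width by at most $1/(4n)$, and the empirical width by at most $3/(2\sqrt n)$ in $L_1$.

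For unit $u$ we have $\langle\widetilde X,u\rangle^2\le b|\langle X,u\rangle|$. So $\widetilde X$ satisfies $(\psi_2)$ with constant $\sqrt{2bK}\le CKd^{1/4}\sqrt\ell$. Part (i), applied to $\widetilde X$, proves (ii).
\end{proof}

\subsection{Tightness}\label{sec:tight}

An \emph{estimator} is any possibly randomized function $\widehat w$ of $s_1,\dots,s_n$, and may depend on $T$. Both results below are proved in Appendix~\ref{app:tight}.

\begin{theorem}[Lower bound in linear regression]\label{thm:lower}
Let $2\le k\le n$ and $d\ge1600kn$ be integers. There are a compact convex set $T\subset\R^d$ and a finite family of score laws with the following properties. Each law satisfies $\frac12I\preceq G\preceq2I$, condition $(\psi_1)$ with constant $C$, and condition $(\psi_2)$ with constant $C\sqrt k$. For every estimator, some law in the family has
\[
\Prob\Bigl(|\widehat w-w_G(T)|>\frac1{80}\sqrt{\frac kn}\;w_G(T)\Bigr)>\frac13.
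\]
\end{theorem}

\begin{remark}[Comparison with Theorem~\ref{thm:main}]
Taking $k\asymp K^2$ shows that part (i) is minimax optimal up to logarithms whenever $K$ exceeds a universal constant, $n\gtrsim K^2$ and $d\gtrsim K^2n$. Taking $k=n$ shows that relative error $1/80$ is out of reach for $2\le n\le\sqrt d/40$. Together with part (ii), this proves the square-root law.
\end{remark}

\begin{theorem}[Lower bound for bounded scores]\label{thm:bounded}
Let $d$ be sufficiently large, let $n\le d\log d/2500$, and let $T$ be the unit ball of $\ell_1^d$. For every estimator there is an exponential family with $|s|=\sqrt d$ and $\frac12I\preceq G\preceq26I$ such that
\[
\Prob\bigl(|\widehat w-w_G(T)|>\tfrac14w_G(T)\bigr)>\tfrac13.
\]
\end{theorem}

\section{Discussion}

\subsection{Width Is Cheaper than the Metric}

For subexponential scores and $\sqrt d\,\log^{24}d\ll n\ll d$, the matrix $\hG$ vanishes on a subspace of dimension $(1-o(1))d$. Even so, it assigns nearly the right width to any prescribed set. No regularization or bias correction is needed, and no estimator can lower the exponent $1/2$. The matrix need not be formed either: one Monte Carlo draw of $h_T(n^{-1/2}\sum_ig_is_i)$ takes $O(nd)$ operations and one evaluation of the support function.

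\subsection{Limitations and Future Directions}

\textbf{The set is fixed in advance.}
This is necessary for $w_{\hG}$ when $n<d$, since a segment in the kernel of $\hG$ has empirical width zero.

\textbf{Logarithms.}
We have not optimized the logarithmic factors. Theorem~\ref{thm:main} identifies the exponent of $d$ and does not give practical constants.

\textbf{High accuracy.}
Under $(\psi_1)$, our bounds match up to logarithms at every small fixed accuracy. For $\sqrt d/40\le n\le d/3200$, Theorem~\ref{thm:lower} with $k=\lfloor d/(1600n)\rfloor$ gives a lower bound of order $\sqrt d/n$ on the relative error. The upper bound is its square root, up to logarithms. The exact rate in this range remains open.

\textbf{Heavier tails.}
Theorem~\ref{thm:bounded} shows that a bound on the norm of the score is not enough. We do not know whether some estimator succeeds with about $\sqrt d$ scores when the marginals only have bounded kurtosis.

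\begin{appendices}

\section{Proofs for Section~\ref{sec:tight}}\label{app:tight}

Both proofs compare a null law $\mathsf P_0$ with a mixture of alternatives $\mathsf P_\theta$ having densities $p_\theta$ with respect to $\mathsf P_0$. If $\theta,\theta'$ are independent draws from the prior, the $\chi^2$-divergence for $n$ samples satisfies
\[
1+\chi^2=\E_{\theta,\theta'}\bigl(\E_0\,p_\theta p_{\theta'}\bigr)^n.
\]
If $\chi^2\le1/4$, the total variation distance is at most $1/4$. Every test then errs with probability at least $3/8$ under $\mathsf P_0$ or under some $\mathsf P_\theta$. So it suffices to check that $\chi^2\le1/4$, and that no number approximates both the null width and an alternative width to the stated accuracy.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $q=1600n$ and $\lambda=\frac14\sqrt{k/n}$. Use the model of Example~\ref{ex:reg} with $q$ outputs and covariates $x\in\{-1,1\}^k$. Let $T$ be the unit ball of the nuclear norm in $\R^{q\times k}$. If $d>qk$, append an independent Gaussian location model with identity covariance and replace $T$ by $T\times\{0\}$.

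Under $\mathsf P_0$ the covariate is uniform. For $\theta$ uniform on $\{\pm k^{-1/2}\}^k$, give the covariate the density
\[
p_\theta(x)=1+\lambda\bigl(\langle x,\theta\rangle^2-1\bigr)=1+\lambda\sum_{i\ne j}\theta_i\theta_jx_ix_j.
\]
Orthogonality of the monomials gives
\[
\Sigma_\theta:=\E_\theta xx^\top=I+2\lambda(\theta\theta^\top-I/k),\qquad
\E_0\,p_\theta p_{\theta'}=1+2\lambda^2\bigl(\langle\theta,\theta'\rangle^2-1/k\bigr).
\]
The variable $\sqrt k\langle\theta,\theta'\rangle$ is $1$-subgaussian, so
\[
1+\chi^2\le\E\exp\bigl(k\langle\theta,\theta'\rangle^2/8\bigr)\le(3/4)^{-1/2}<5/4.
\]
This holds even if the estimator sees the pairs $(x_i,y_i)$.

The Fisher matrix is $I_q\otimes\Sigma_\theta$, or the identity under $\mathsf P_0$. Its spectrum lies in $[3/4,3/2]$. Let $A$ have Frobenius norm one, and recall that $\langle s,A\rangle$ has the law of $g|Ax|$. The bound $|Ax|\le\sqrt k$ gives $(\psi_2)$ with constant $C\sqrt k$. Under $\mathsf P_0$ we have $\||Ax|\|_p\le C\sqrt p$. Since $\E_0p_\theta^2\le2$, Cauchy--Schwarz gives the same bound under $\mathsf P_\theta$. This proves $(\psi_1)$ with constant $C$.

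Let $\mathbf Z$ be a standard Gaussian $q\times k$ matrix. Under $\mathsf P_0$, Gordon's bound gives
\[
w_G(T)=\E\|\mathbf Z\|\le\sqrt q+\sqrt k=\sqrt q\,(1+\lambda/10).
\]
Under $\mathsf P_\theta$ we have $\theta^\top\Sigma_\theta\theta\ge1+\lambda$. Since $\lambda\le1/4$ and $1/q\le\lambda/400$,
\[
w_G(T)\ge\E|\mathbf Z\Sigma_\theta^{1/2}\theta|\ge\sqrt{(1+\lambda)(q-1)}\ge\sqrt q\,(1+3\lambda/10).
\]
Finally, $(1+\lambda/10)(1+\lambda/20)<(1+3\lambda/10)(1-\lambda/20)$. So no number is within relative error $\lambda/20=\frac1{80}\sqrt{k/n}$ of both widths.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bounded}]
Let $s=\pm\sqrt d\,e_J$, with a uniform sign and a random index $J$. A centered law with finite support is the score law, at the origin, of the exponential family that it generates. Under $\mathsf P_0$ let $J$ be uniform on $\{1,\dots,d\}$. Then $G=I$ and $w_G(T)\le\sqrt{2\log(2d)}$.

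Fix $k=\lceil d^{1/4}\rceil$ disjoint groups of $q=\lfloor d/k\rfloor$ coordinates. Let the set $\theta$ contain one independent uniform element of each group. Under $\mathsf P_\theta$, let $J$ be uniform on $\theta$ with probability $\pi=25k/d$, and uniform on $\{1,\dots,d\}$ otherwise. Then $G=(1-\pi)I+25\operatorname{diag}(\mathbf 1_\theta)$. For large $d$,
\[
w_G(T)\ge5\,\E\max_{i\le k}|g_i|=(5-o(1))\sqrt{\tfrac12\log d}\ge2\sqrt{2\log(2d)}.
\]
No number is within relative error $1/4$ of both widths. Moreover,
\[
\E_0\,p_\theta p_{\theta'}=1+\pi^2\Bigl(\frac{d\,|\theta\cap\theta'|}{k^2}-1\Bigr)\le\exp\Bigl(\frac{625\,|\theta\cap\theta'|}{d}\Bigr).
\]
The overlap $|\theta\cap\theta'|$ is binomial with parameters $k$ and $1/q$, and $e^{625n/d}\le d^{1/4}$. Therefore $1+\chi^2\le\exp(kd^{1/4}/q)$, which tends to one.
\end{proof}

\end{appendices}

\end{document}
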